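# Minimax propensity weighting for survey nonresponse through variable screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonresponse weights are usually computed once, without the study variables, and are then applied to all of them. We determine, up to logarithmic factors, how accurate such weights can be when the response propensity function is unknown and the study variable is bounded but otherwise arbitrary. The response model may restrict in any way the sizes of the coefficients in a bounded series expansion, on the logit or any other smooth link scale. We prove that weighting is equivalent to variable screening: the minimax error of weights is determined by the signal that is lost in short-listing the terms of the expansion, and a list of length $k$ costs a design effect of order $1+k/n$. Estimators that adapt to the study variable attain the rate $n^{-1/2}$ in all these models, but weights do not. Their best rate is $n^{-1/4}$ for high-dimensional $\ell_1$-bounded logistic regression, and it is Ingster's testing rate when response depends smoothly on one unknown auxiliary variable among many.

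Key Words: design effect, linear estimators, minimax lower bounds, missing data, propensity scores, unit nonresponse.

## 1 INTRODUCTION

A survey with unit nonresponse is normally released with one weight for each respondent. The weights are built from the auxiliary variables and the response indicators, and users apply them to whichever study variable interests them. Weighting classes, inverse estimated propensities, calibration and raking all work in this way. So do observational studies that are designed without access to the outcomes, as Rubin (2008) recommends.

For parametric response models, root-$n$ weighting is well understood (Kim and Kim 2007), and Su et al. (2023) treat logistic models of dimension up to about $n^{2/3}$. Da Silva and Opsomer (2006, 2008) estimated the propensities by kernel and local polynomial regression, while placing no model on the study variable. With bandwidth $h$, they bounded the asymptotic variance by $O(1/(nh))$, and they regarded the loss relative to $1/n$ as the cost of not knowing the form of the propensity function. That cost disappears when the propensity function and the outcome regression are both smooth enough (Hirano et al. 2003). There is also a minimax theory of weights when the restrictions are placed on the study variable (Hirshberg et al. 2019; Armstrong and Kolesár 2021).

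For large response models and unrestricted study variables, the available root-$n$ estimators make an adjustment that depends on the study variable. See Wang and Shah (2024) for sparse logistic models and Gu (2026) for general learners. Dagdoug and Haziza (2026) point out that outcome-dependent methods are hard to use for unit nonresponse, because one set of weights has to serve many variables. This raises the question of Da Silva and Opsomer in its general form: for a given response model, what does it cost the best possible weights not to know the propensities? To our knowledge, no previous result answers this question for such models.

We answer it, up to logarithmic factors, for every model that restricts only the sizes of the coefficients in a bounded expansion. This covers smoothness constraints, sparsity and arbitrary forms of structured sparsity, and no convexity is needed. The answer is the risk of a variable screening problem in the spirit of Fan and Lv (2008). A good short list of terms yields good weights. Conversely, any good weights, however they were obtained, can be turned into a good short list. In several standard models no such list exists, and all weights are then worse than outcome-dependent estimators by a power of $n$.

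Several ingredients come from earlier work. For a fixed list, our weights are a version of the second-order estimators of Robins et al. (2008), with coefficients debiased as in Zhang and Zhang (2014). Derumigny and Schmidt-Hieber (2023) used symmetrization and change-of-expectation inequalities to prove bias–variance trade-offs for smoothness classes and sparse vectors, and our converse uses both devices. What is new is the equivalence with screening, the passage in both directions between survey data and a Gaussian experiment, and the resulting rates.

Section 2 defines the weighting and screening problems and constructs the weights. Section 3 presents the results. The assumptions, proofs and lemmas are collected in the Appendix.

## 2 WEIGHTING AFTER VARIABLE SCREENING

Let the values $(x_i,y_i)$ of a population of $N$ units be independent and identically distributed, with $|y_i|\le 1$. The distribution $P$ of the auxiliary vector is known, as it effectively is when a large frame is available. The conditional distribution of $y_i$ given $x_i$ is arbitrary. A simple random sample $s$, with units labelled $1,\ldots,n$, is selected. For $i\in s$ we observe $x_i$, the response indicator $R_i$ and $R_iy_i$. Given the population, the indicators are independent, with

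$$\Pr\{R_i=1\mid x_i,y_i\}=\phi_\theta(x_i)=G(\eta_\theta(x_i)),\qquad \eta_\theta=\sum_{j\ge1}\theta_je_j,\qquad \theta\in\Theta. \tag{1}$$

Here $G$ is a known smooth inverse link and the $e_j$ are known bounded functions. The set $\Theta$ is *solid*: if $\theta\in\Theta$ and $|\tilde\theta_j|\le|\theta_j|$ for all $j$, then $\tilde\theta\in\Theta$. Sets of this kind are a standard setting for minimax estimation (Donoho et al. 1990). We let $p$ be an index beyond which the coefficients are negligible, write $\Theta_p\subset\mathbb R^p$ for the members of $\Theta$ that vanish after index $p$, and put

$$L=\log(np).$$

The model may change with $n$, and $p$ may be much larger than $n$.

We take the target to be $\mu=\mathrm E\,y_i$. The population mean $\bar y_N$ differs from $\mu$ by at most $1/n$ in mean square, so this choice does not affect any rate slower than $n^{-1/2}$. A *weighting estimator* has the form

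$$\bar y_w=\frac1n\sum_{i\in s}R_iw_iy_i, \tag{2}$$

where the $w_i$ are arbitrary real functions of all the pairs $(x_l,R_l)$ and of independent randomization. They may use $P$, $\Theta$ and the auxiliary values of the nonsampled units, but not the study variable. Hájek and regression estimators are included. Define

$$\mathrm{MSE}(w)=\sup\mathrm E(\bar y_w-\mu)^2,\qquad \mathrm{deff}(w)=\sup\mathrm E\Big(\frac1n\sum_{i\in s}R_iw_i^2\Big), \tag{3}$$

where the suprema run over $\theta\in\Theta$ and over the conditional distributions of $y_i$. The second quantity is a version of the design effect due to weighting (Kish 1992). Taking the $y_i$ to be independent random signs shows that

$$\mathrm{deff}(w)\le n\,\mathrm{MSE}(w). \tag{4}$$

Our object is the minimax risk of weighting, $W_n=\inf_w\mathrm{MSE}(w)$.

The screening problem involves only $\Theta$ and $n$. Suppose that $Z\sim\mathcal N(\theta,n^{-1}I_p)$ is observed, and that a possibly randomized list $\widehat J(Z)\subset\{1,\ldots,p\}$ of at most $k$ indices must be produced. The *screening risk* is

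$$S_n(k)=\inf_{|\widehat J|\le k}\ \sup_{\theta\in\Theta_p}\ \mathrm E\sum_{j\notin\widehat J}\theta_j^2. \tag{5}$$

The listed coefficients do not have to be estimated, and irrelevant indices are free as long as the list is short enough.

To construct weights, take disjoint subsamples $s_1,\ldots,s_4$ of size $m=\lfloor n/4\rfloor$. From $s_1$, compute the pilot estimate $\widehat\theta\in\mathbb R^p$ of Lemma 1, and let $\widehat\eta=\eta_{\widehat\theta}$. Let $\boldsymbol e^*=(e_1^*,\ldots,e_p^*)'$ be the dual system of assumption (C2), so that $e_j^*=e_j$ in the orthonormal case. For $i\in s_2\cup s_3$, form the vectors

$$\xi_i=\widehat\theta+\boldsymbol e^*(x_i)\,\frac{R_i-G(\widehat\eta(x_i))}{G'(\widehat\eta(x_i))}, \tag{6}$$

which are nearly unbiased for the first $p$ coefficients. The units in $s_2$ are used to choose a list $J\subset\{1,\ldots,p\}$, and $\bar\xi$ denotes the mean of (6) over $s_3$. With $A=1/G$, put

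$$\widehat a=A(\widehat\eta)+A'(\widehat\eta)\Big(\sum_{j\in J}\bar\xi_je_j-\widehat\eta\Big),\qquad w_i=\frac nm\,\widehat a(x_i)\,I_{\{i\in s_4\}}. \tag{7}$$

Averaging these weights over all splits treats the units symmetrically. By Jensen's inequality, it increases neither quantity in (3).

## 3 MINIMAX PROPERTIES

The results of this section hold under assumptions (A1), (B1)–(B3) and (C1)–(C2) of the Appendix. The constant $C$ depends only on $G$ and on the bound $B$ in those assumptions. In particular, it does not depend on $n$, $p$ or $\Theta$.

**Theorem 1.** *Weighting and screening are equivalent in the following sense.*

*i) For every $k\ge0$, the list $J$ can be chosen without the study variable so that weights of the form (7) satisfy*

$$\mathrm{deff}(w)\le C\Big(1+\frac kn\Big),\qquad \mathrm{MSE}(w)\le CL^3\Big\{S_n(k)+\frac1n\Big\}+C\frac k{n^2}. \tag{8}$$

*ii) Every weighting estimator (2) satisfies*

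$$\mathrm{MSE}(w)\ \ge\ \frac{S_n\big(Cn\,\mathrm{deff}(w)\big)}{CL^5}. \tag{9}$$

**Corollary 1.** *Let $S_n^*=n^{-1}+\inf_{k\ge0}\{S_n(k)+k/n^2\}$. Then*

$$\frac{S_n^*}{CL^5}\ \le\ W_n\ \le\ CL^3S_n^*. \tag{10}$$

**Remark 1.** In estimating the propensity function, each fitted term costs $1/n$. In weighting it costs only $1/n^2$, but an omitted term still costs its squared coefficient. About $n$ terms can therefore be included for free, and the price of not knowing the propensities is the price of not knowing which terms to include. The correspondence between the length of the list and the design effect loses no logarithmic factor.

The next result shows that the screening risk is not a cost of the missing data problem itself.

**Theorem 2.** *If the list $J$ in (7) may depend on the values $R_iy_i$, $i\in s_2$, then it can be chosen so that the mean squared error is at most $CL^3/n$, for every $\theta\in\Theta$ and every study variable.*

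**Remark 2.** The list in Theorem 2 holds the $n$ terms most strongly associated with the study variable. Selecting on the outcome is a known idea (Belloni et al. 2014), and the conclusion is close in spirit to Wang and Shah (2024) and Gu (2026). We include it as a benchmark: any power of $n$ by which $W_n$ exceeds $1/n$ is due entirely to not looking at the study variable.

We now evaluate (10) in three models. The symbol $\approx$ means equality up to a factor $CL^C$ in either direction, where $C$ may also depend on $\alpha$ and, in part (ii), on $d$.

**Corollary 2.**

*i) Sparse regression. Let $x$ be uniform on $\{-1,1\}^p$, let $e_j(x)$ be its $j$-th coordinate, and let $\Theta$ consist of the vectors with $\sum_j|\theta_j|\le1$ and at most $\nu$ nonzero entries, where $1\le\nu\le p$. Then*

$$W_n\approx\frac1n+\min\Big\{\frac\nu n,\ \frac1{\sqrt n},\ \frac p{n^2}\Big\}.$$

*Moreover, all weights with $\mathrm{deff}(w)\le p/(Cn)$ have $\mathrm{MSE}(w)\ge\min(\nu,\sqrt n)/(CnL^5)$.*

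*ii) Spectral Barron classes. Let $x$ be uniform on $[0,1]^d$, let the $e_j$ be the real trigonometric basis ordered by increasing frequency, and let $\Theta=\{\theta:\sum_jj^{\alpha/d}|\theta_j|\le1\}$ with $\alpha>0$. Then*

$$W_n\approx n^{-\min\{1,\ (d+4\alpha)/(2d+2\alpha)\}}.$$

*iii) One unknown auxiliary variable. Let $x$ be uniform on $[0,1]^d$, where $d$ may grow with $n$. Let $\eta_\theta(x)=\sum_{j\ge1}\theta_{lj}\sqrt2\cos(\pi jx^{(l)})$ for a single unknown coordinate $l$, with $\sum_jj^{2\alpha}\theta_{lj}^2\le1$ and $\alpha>1/2$. Then*

$$W_n\approx\frac1n+\min\Big\{\Big(\frac d{n^2}\Big)^{2\alpha/(2\alpha+1)},\ n^{-4\alpha/(4\alpha+1)}\Big\}.$$

**Remark 3.** Logarithmic factors are ignored in this remark and the next. Consider part (i) with $\nu=p$, which is $\ell_1$-bounded logistic or probit regression. Weights with a bounded design effect attain the rate $n^{-1/2}$ when $p\le n$. Once $p$ exceeds a constant multiple of $n$, they cannot beat $n^{-1/4}$. For $p\ge n^{3/2}$, no weights at all beat $n^{-1/4}$. This is the rate for estimating the propensity function itself, so calibration, balancing and bias correction cannot improve on the elementary bound for plug-in weights.

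**Remark 4.** For $\alpha=1$, part (ii) is a periodic version of the class that Barron (1993) introduced to explain the dimension-free behavior of neural networks. Root-$n$ weights exist for it only when $d\le2$. Part (iii) is the one-variable smooth model of Da Silva and Opsomer (2008), except that we are not told which variable drives response. Root-$n$ weights exist exactly when $d\le n^{1-1/(2\alpha)}$. For $d\ge n^{4\alpha/(4\alpha+1)}$, the best root mean squared error is $n^{-2\alpha/(4\alpha+1)}$, which is the minimax radius for detecting a smooth signal (Ingster and Suslina 2003). Weights can remove the effect of a variable that is detected, even if that effect cannot be estimated well.

For convex models, the root-$n$ question reduces to approximation by a fixed set of terms. Define

$$D(k)=\min_{|J|\le k}\ \sup_{\theta\in\Theta_p}\sum_{j\notin J}\theta_j^2.$$

**Corollary 3.** *If $\Theta$ is convex, then for every integer $k\ge1$,*

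$$\tfrac14\min\big\{D(24k),\ \sqrt{D(24k)/n}\,\big\}\ \le\ S_n(k)\ \le\ D(k).$$

*Hence, along any sequence of convex models with common $B$ and $G$, $nW_n$ is bounded by a power of $L$ if and only if $nD(nL^c)$ is bounded by a power of $L$ for some constant $c$.*

**Remark 5.** Convexity cannot be dropped. In Corollary 2(i) with $\nu=1$, root-$n$ weights exist up to logarithms, although $D(k)=1$ for all $k<p$.

**Remark 6.** The lower bounds remain valid when $P$ is unknown. Apart from a term of order $1/n$, they also apply to the largest quasi-randomization mean squared error over fixed populations, since a maximum is at least an average. The upper bounds use knowledge of $P$, allow negative weights and are not claimed to be computationally efficient. We do not treat complex sampling designs or limit distributions, and we have not optimized the powers of $L$.

## A APPENDIX

### A.1 Assumptions

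We write $|t|$ and $|t|_1$ for the Euclidean and $\ell_1$ norms of a vector, and $\|f\|_b$ for the $L_b(P)$ norm of a function. Unmarked integrals are with respect to $P$. Let $B\ge1$ be a constant. For the population and the sample, we assume:

(A1) The $(x_i,y_i)$ are independent and identically distributed, $|y_i|\le1$, $x_i$ has the known distribution $P$, and $s$ is a simple random sample of size $n\ge4$.

For the response mechanism, we assume:

(B1) Given the population and the sample, the $R_i$ are independent and follow (1).

(B2) $\Theta$ is nonempty and solid, and $|\theta|_1\le B$ for all $\theta\in\Theta$.

(B3) $\sum_{j>p}\theta_j^2\le n^{-2}$ for all $\theta\in\Theta$.

For the link and the expansion, we assume:

(C1) On $[-B^2,B^2]$, $G$ is twice continuously differentiable, with $0<G<1$ and $G'>0$.

(C2) There are functions $e_j^*$ with $\int e_je_l^*=I_{\{j=l\}}$. Also, $|e_j|\le B$ and $\|\sum_jt_je_j\|_2\le B|t|$ for all $t$, and the same two bounds hold for the $e_j^*$.

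Assumption (C2) holds for any bounded orthonormal system. It also holds for the trigonometric basis when $P$ has a density $f_X$ bounded away from zero and infinity, with $e_j^*=e_j/f_X$. The $\ell_1$ bound in (B2) gives $|\eta_\theta|\le B^2$. Conversely, a solid model with uniformly bounded $\eta_\theta$ has $\sum_j|\theta_je_j(x)|$ uniformly bounded, and integration gives an $\ell_1$ bound. By duality, (C2) implies

$$\sum_j\Big(\int fe_j\Big)^2\le B^2\|f\|_2^2,\qquad \sum_j\Big(\int fe_j^*\Big)^2\le B^2\|f\|_2^2. \tag{11}$$

### A.2 Proof of Theorems in Section 3

Throughout, $C$ and $c$ are positive constants that depend only on $B$ and $G$ and may change from line to line. The vector $\zeta$ is standard normal in $\mathbb R^p$.

**Proof of Theorem 1(i):**

*Step 1: the pilot.* Let $\theta^{(p)}\in\Theta_p$ be the truncation of $\theta$. By (B3), $\|\eta_\theta-\eta_{\theta^{(p)}}\|_2\le B/n$. Together with Bernstein's inequality, this shows that the statistics $\widehat\psi=m^{-1}\sum_{i\in s_1}R_i\psi(x_i)$ satisfy the hypothesis of Lemma 1 at $\theta^{(p)}$, with $\Gamma=G$. Hence

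$$\|\widehat\eta-\eta_\theta\|_4^4\le CL^3/n \tag{12}$$

with probability at least $1-n^{-6}$. The left side is bounded, so (12) also holds in expectation.

Given $s_1$, the $\xi_i$ are bounded, independent and identically distributed. Call their mean $\theta^\dagger$. Taylor's formula gives

$$\frac{G(\eta_\theta)-G(\widehat\eta)}{G'(\widehat\eta)}=\eta_\theta-\widehat\eta+O\big((\eta_\theta-\widehat\eta)^2\big).$$

By (C2) and (11), there is therefore a constant $a$ such that

$$\mathrm E(\xi_i\xi_i'\mid s_1)\preceq aI_p,\qquad |\theta^\dagger-\theta^{(p)}|\le C\|\widehat\eta-\eta_\theta\|_4^2. \tag{13}$$

*Step 2: the error for a given list.* Let $J$ be any list of length at most $k_1$ determined by the data in $s_1\cup s_2$ and independent randomization. By (13), $\mathrm E\|\widehat a\|_2^2\le C(1+k_1/n)$. The design effect therefore has the same order.

Let $q(x)=\mathrm E(R_iy_i\mid x_i=x)$, so that $|q|\le1$ and $\mu=\int qA(\eta_\theta)$. Given $\widehat a$, the estimator $\bar y_w$ has mean $\int q\widehat a$ and variance at most $\|\widehat a\|_2^2/m$. Put $\gamma_j=\int qA'(\widehat\eta)e_j$, and note that $|\gamma|\le C$ by (11). Expanding $A(\eta_\theta)$ around $\widehat\eta$ and using (13) and (B3), we obtain

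$$\int q\widehat a-\mu=\sum_{j\in J}\gamma_j(\bar\xi_j-\theta_j^\dagger)-\sum_{j\le p,\,j\notin J}\gamma_j\theta_j+O\big(\|\widehat\eta-\eta_\theta\|_4^2+n^{-1}\big).$$

Given $s_1$ and $J$, the first sum has mean square at most $a|\gamma|^2/m$. Thus

$$\mathrm E(\bar y_w-\mu)^2\le C\Big\{\mathrm E\Big(\sum_{j\le p,\,j\notin J}\gamma_j\theta_j\Big)^2+\frac{L^3}n+\frac{k_1}{n^2}\Big\}. \tag{14}$$

If $n\le C_0L^3$ for a constant $C_0$, the empty list now gives (8). We may therefore assume that $n>C_0L^3$, with $C_0$ large.

*Step 3: imitating a Gaussian screening rule.* The $\xi_i$ are not Gaussian, and $p$ may exceed $n$. Instead of applying a Gaussian rule to them, we estimate the probabilities with which that rule would list each index.

Take a rule $\widehat J$ of length at most $k$ whose risk in (5) is at most $S_n(k)+1/n$. Let $\sigma^2=KL^3/n$, where $K\ge1$ is a large constant, and define

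$$g_j(z)=\Pr\{j\in\widehat J(z/(\sigma\sqrt n))\},\qquad V_j(t)=\mathrm E\,g_j(t+\sigma\zeta).$$

Solidity gives $\theta^{(p)}/(\sigma\sqrt n)\in\Theta_p$, so that

$$\sum_{j\le p}V_j(\theta^{(p)})\le k,\qquad \sum_{j\le p}\theta_j^2\{1-V_j(\theta^{(p)})\}\le KL^3\{S_n(k)+1/n\}. \tag{15}$$

Since $0\le g_j\le1$, the function $V_j$ is $\sigma^{-1}$-Lipschitz. For large $K$, (12) and (13) therefore imply $|V_j(\theta^\dagger)-V_j(\theta^{(p)})|\le1/24$.

The densities of $\mathcal N(t,\sigma^2I_p)$ with $|t|^2\le a$ are bounded by a common multiple of the density of $\mathcal N(0,2\sigma^2I_p)$, and polynomials are dense in $L_2$ of the latter distribution. Hence there is a polynomial $\tilde g_j$ with $\mathrm E(\tilde g_j-g_j)^2(t+\sigma\zeta)\le24^{-2}$ for all such $t$. By (13), these include $t=\theta^\dagger$. The polynomial $F_j(t)=\mathrm E\,\tilde g_j(t+\sigma\zeta)$ then satisfies $|F_j(\theta^\dagger)-V_j(\theta^\dagger)|\le1/24$. In the notation of Lemma 2, part (i) of that lemma gives $Q_{\sigma^2}(F_j,\theta^\dagger)\le2$.

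Apply Lemma 2(ii), conditionally on $s_1$, with Poisson mean $m_0=\lceil10^4a/\sigma^2\rceil$. It yields an unbiased estimator of $F_j(\theta^\dagger)$ with variance at most $2\times10^{-4}$. This estimator errs by more than $1/24$ with probability at most $1/8$. It needs more than $8m_0$ observations with probability at most $1/8$, and in that case we replace it by zero.

Let $\widehat V_j$ be the median of $\lceil8L\rceil$ such estimators, computed on disjoint blocks of $8m_0$ units. The same blocks serve for all $j$, and they fit into $s_2$ when $K$ and $C_0$ are large. By Hoeffding's inequality, each median errs by more than $1/24$ with probability at most $e^{-L}=1/(np)$. Altogether, with probability at least $1-2/n$,

$$\max_{j\le p}|\widehat V_j-V_j(\theta^{(p)})|\le1/8.$$

Take $J=\{j:\widehat V_j\ge3/8\}$, and replace it by the empty list if it has more than $4k$ members. On the event just displayed, this set contains every $j$ with $V_j(\theta^{(p)})\ge1/2$ and no $j$ with $V_j(\theta^{(p)})<1/4$. By (15), no replacement occurs on that event, and

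$$\mathrm E\sum_{j\le p,\,j\notin J}\theta_j^2\le CL^3\{S_n(k)+1/n\}.$$

The Cauchy–Schwarz inequality and (14), with $k_1=4k$, give (8). □

**Proof of Theorem 1(ii):** We turn the weights into a nearly unbiased estimator of $\theta$ from Gaussian data. The second moments of its coordinates locate the signal, and they can be estimated well enough to form a list.

*Step 1: reductions.* Put $r^2=\mathrm{MSE}(w)$, $\kappa=\mathrm{deff}(w)$ and $H=n^{-1}\sum_iR_iw_i^2$. Since $S_n\le B^2$, we may assume $r\le1/2$. For $y\equiv1$ we have $\mathrm E\,\bar y_w\ge1/2$ and $\bar y_w^2\le H$. With (4), this gives

$$1/4\le\kappa\le nr^2\le n. \tag{16}$$

Averaging over the randomization increases neither quantity in (3). Next, set all weights to zero on the event $\{H>n^2\}$, whose probability is at most $\kappa/n^2\le r^2$. We are left with nonrandomized weights that have $H\le n^2$, $\mathrm EH\le\kappa$ and mean squared error at most $2r^2$.

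Let $b=L+2$ and $\epsilon=c_0L^{-2}$, where $c_0\le1$ is a small constant. Until the last display of the proof, the other constants do not depend on $c_0$. If $n\epsilon^2<1$, then $L^4r^2>c_0^2/4$ and (9) is trivial, so assume $n\epsilon^2\ge1$. We work with $\theta\in\epsilon\Theta_p$, which is a solid subset of $\Theta$.

*Step 2: linearizing the link.* Choose $\lambda>0$ with $2\lambda\le G\le1-2\lambda$ on $[-B^2,B^2]$. Put $a_1=1+B^2\lambda^{-2}\max(G')^2$ and $\tau=1/(a_1n)$. Let $Z^{(1)}$ and $Z^{(2)}$ be independent $\mathcal N(\theta,\tau I_p)$ vectors.

By (11), the statistics $\widehat\psi=\epsilon^{-1}\sum_jZ_j^{(1)}\int\psi e_j$ satisfy the hypothesis of Lemma 1 at $\theta/\epsilon$, with $\Gamma$ the identity and with $a_1n\epsilon^2\in[1,n]$ in the role of $m$. Multiply the resulting estimate by $\epsilon$, and denote the corresponding function by $\widehat\eta$. Then $\Delta=\eta_\theta-\widehat\eta$ always satisfies $|\Delta|\le2\epsilon B^2$, and

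$$\|\Delta\|_4^4\le C\epsilon^2L^3/n\le C/(nL) \tag{17}$$

with probability at least $1-n^{-6}$.

Hold $Z^{(1)}$ fixed and define $\phi_\theta^\circ=G(\widehat\eta)+G'(\widehat\eta)\Delta$. This function is affine in $\theta$, and $|\phi_\theta^\circ-\phi_\theta|\le C\Delta^2$. For small $c_0$ its values lie in $[\lambda,1-\lambda]$. Write $\mathrm E^\circ$ for expectation over survey data with propensity function $\phi_\theta^\circ$.

The likelihood ratio of such data with respect to model (1) is $\Lambda=\prod_{i\le n}(1+\omega_i)$. Under (1), the $\omega_i$ are independent and centered, with $|\omega_i|\le C\epsilon^2\le1/b$ and $\mathrm E\,\omega_i^2\le C\|\Delta\|_4^4$. Since $(1+\omega)^b\le1+b\omega+b^2\omega^2$ for $|b\omega|\le1$, we have on the event (17)

$$(\mathrm E\Lambda^b)^{1/b}\le\exp(nb\,\mathrm E\,\omega_1^2)\le C.$$

On that event, Hölder's inequality and $H\le n^2$ give, for every study variable,

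$$|\mathrm E^\circ\bar y_w-\mu|\le Cr,\qquad \mathrm E^\circ H\le Cn^{2/b}\kappa^{1-1/b}\le C\kappa. \tag{18}$$

*Step 3: the weights estimate the inverse propensity.* Given $n-1$ pairs $(x_l,R_l)$, insert the pair $(x,1)$ in position $i$ and compute $w_i$. Let $\widehat a(x)$ be the average of these $n$ numbers, so that $|\widehat a|\le n^{3/2}$. For a study variable $y_i=y(x_i)$,

$$\mathrm E^\circ\bar y_w-\mu=\int(\phi_\theta^\circ\,\mathrm E^\circ\widehat a-1)\,y.$$

Also, $\int\phi_\theta^\circ\,\mathrm E^\circ\widehat a^{\,2}\le\mathrm E^\circ H$ by Jensen's inequality. Choosing $y$ to be the sign of $\phi_\theta^\circ\,\mathrm E^\circ\widehat a-1$, we deduce from (18) that, on the event (17),

$$\|\mathrm E^\circ\widehat a-1/\phi_\theta^\circ\|_1\le Cr,\qquad \mathrm E^\circ\|\widehat a\|_2^2\le C\kappa. \tag{19}$$

*Step 4: passing to Gaussian data.* For each $x$ and each value of $Z^{(1)}$, apply Lemma 2(iii) to $\widehat a(x)$, with the constant $a_1$, and then apply Lemma 2(i). We obtain a polynomial $\tilde a(x)$ in $Z^{(2)}$, not depending on $\theta$, such that

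$$\mathrm E\{\tilde a(x)\mid Z^{(1)}\}=\mathrm E^\circ\widehat a(x),\qquad \mathrm E\{\tilde a(x)^2\mid Z^{(1)}\}\le\mathrm E^\circ\widehat a(x)^2.$$

Put $\tilde\eta=\widehat\eta+\{\tilde a-A(\widehat\eta)\}/A'(\widehat\eta)$. Since $1/\phi_\theta^\circ=A(\widehat\eta)+A'(\widehat\eta)\Delta+O(\Delta^2)$, it follows from (16), (17) and (19) that

$$\|\mathrm E_\theta\tilde\eta-\eta_\theta\|_1\le Cr,\qquad \mathrm E_\theta\|\tilde\eta\|_2^2\le C\kappa,\qquad\text{for all }\theta\in\epsilon\Theta_p. \tag{20}$$

The event on which (17) fails contributes at most $Cn^{-3}$ to either bound, because $|\widehat a|\le n^{3/2}$.

*Step 5: symmetrization.* The mean $\bar Z=(Z^{(1)}+Z^{(2)})/2$ is sufficient for $\theta$. Let $T_j^0(\bar Z)=\mathrm E(\int\tilde\eta e_j^*\mid\bar Z)$. Let $u$ be a vector of independent random signs, write $uz$ for the coordinatewise product, and define

$$\bar T_j(z)=\mathrm E_u\{u_jT_j^0(uz)\},\qquad F_j(\theta)=\mathrm E_\theta\bar T_j(\bar Z)=\mathrm E_u\{u_j\,\mathrm E_{u\theta}T_j^0\}.$$

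By (11), (20) and Jensen's inequality, $\sum_j\mathrm E_\theta\bar T_j^2\le C\kappa$. Moreover, $F_j(\theta)=0$ whenever $\theta_j=0$.

For a unit vector $t\in\mathbb R^p$,

$$t'\{F(\theta)-\theta\}=\mathrm E_u\int\beta_uf_u,\qquad \beta_u=\mathrm E_{u\theta}\tilde\eta-\eta_{u\theta},\qquad f_u=\sum_ju_jt_je_j^*.$$

Consider norms under the joint distribution of $u$ and $x$. By Khintchine's inequality, the $L_b$ norm of $f$ is at most $B\sqrt b$. By (20), $\beta$ has $L_1$ norm at most $Cr$ and $L_2$ norm at most $C\sqrt n$. Interpolation and (16) bound its $L_{b/(b-1)}$ norm by $Cr^{1-2/b}n^{1/b}\le Cr$. Hölder's inequality now gives

$$|F(\theta)-\theta|^2\le CLr^2. \tag{21}$$

We shall twice use the hypercontractivity theorem of Nelson (1973). It states that if $X\sim\mathcal N(\theta,\rho\sigma^2I_p)$ and $\tilde X\sim\mathcal N(0,(1-\rho)\sigma^2I_p)$ are independent, $1<b_1\le b_2$ and $0<\rho\le(b_1-1)/(b_2-1)$, then

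$$\big(\mathrm E\,|\mathrm E\{f(X+\tilde X)\mid X\}|^{b_2}\big)^{1/b_2}\le\big(\mathrm E\,|f(X+\tilde X)|^{b_1}\big)^{1/b_1}. \tag{22}$$

Let $\tau_1=\tau/6$ and $T_j(z)=\mathrm E\,\bar T_j(z+\sqrt{\tau/3}\,\zeta)$. For $X\sim\mathcal N(\theta,\tau_1I_p)$, the variable $T_j(X)$ has mean $F_j(\theta)$. Call its second moment $v_j$. Jensen's inequality, and (22) with $(b_1,b_2,\rho)=(2,4,1/3)$, give

$$\sum_jv_j\le C\kappa,\qquad \{\mathrm E\,T_j(X)^4\}^{1/2}\le Cn. \tag{23}$$

*Step 6: the second moments locate the signal.* We claim that $v_j\le\tau_1/8$ implies $|F_j(\theta)|\le|\theta_j|/2$. If $\theta_j^2>\tau_1$, this follows from $F_j(\theta)^2\le v_j$. Otherwise, compare $\theta$ with the vector obtained by setting $\theta_j$ to zero, at which $F_j$ vanishes. The Cauchy–Schwarz inequality for the likelihood ratio, as in Chapman and Robbins (1951), gives

$$F_j(\theta)^2\le v_j\{\exp(\theta_j^2/\tau_1)-1\}\le2v_j\theta_j^2/\tau_1\le\theta_j^2/4.$$

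This proves the claim. By (21),

$$\sum_{j:\,v_j\le\tau_1/8}\theta_j^2\le4|F(\theta)-\theta|^2\le CLr^2. \tag{24}$$

*Step 7: forming the list.* Let $g_j(z)=\mathrm E\,T_j(z+\sqrt{\tau_1(1-1/L)}\,\zeta)^2$, and let $X^*\sim\mathcal N(\theta,(\tau_1/L)I_p)$. Then $g_j(X^*)$ is nonnegative and has mean $v_j$.

Suppose that $v_j>\tau_1/8$. Apply (22) to $T_j^2$ with $(b_1,b_2,\rho)=(1+1/L,\,2,\,1/L)$, interpolate between the first and second moments of $T_j(X)^2$, and use (23). This gives

$$\{\mathrm E\,g_j(X^*)^2\}^{1/2}\le v_j\,(Cn/v_j)^{2/(L+1)}\le Cv_j.$$

By the Paley–Zygmund inequality, $\Pr\{g_j(X^*)\ge\tau_1/16\}\ge\pi_0$ for a constant $\pi_0>0$. If instead $v_j\le\pi_0\tau_1/48$, Markov's inequality bounds the same probability by $\pi_0/3$.

Take $M=\lceil5L/\pi_0^2\rceil$ independent copies of $X^*$. List $j$ when $g_j\ge\tau_1/16$ for at least a fraction $2\pi_0/3$ of the copies. By Hoeffding's inequality, with probability at least $1-1/n$, the list contains every $j$ with $v_j>\tau_1/8$ and no $j$ with $v_j\le\pi_0\tau_1/48$. On that event its length is at most $Cn\kappa$, by (23). Replace it by the empty list whenever it is longer. By (24) and (16), the expected sum of the omitted $\theta_j^2$ is at most $CLr^2$.

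Finally, let $Z\sim\mathcal N(\vartheta,n^{-1}I_p)$ with $\vartheta\in\Theta_p$, as in (5). Then $\epsilon Z$ has mean $\theta=\epsilon\vartheta$ and coordinate variance $\epsilon^2/n$, which is at most $\tau_1/(LM)$ when $c_0$ is small. Adding independent noise produces a vector distributed as the average of the $M$ copies of $X^*$. By sufficiency, the copies themselves can be generated from that vector without knowing $\theta$. Our list is therefore an admissible rule in (5), and

$$S_n(Cn\kappa)\le\epsilon^{-2}\,CLr^2\le CL^5r^2.\qquad\square$$

**Proof of Corollary 1:** The upper bound follows from (8). For the lower bound, take any weights with finite risk and put $k=Cn\,\mathrm{deff}(w)$. Then $S_n(k)\le CL^5\,\mathrm{MSE}(w)$ by (9), and $k/n^2\le C\,\mathrm{MSE}(w)$ by (4). Also $\mathrm{MSE}(w)\ge1/(4n)$, by (16) if $r\le1/2$ and trivially otherwise. □

**Proof of Theorem 2:** If $p\le n$, list all indices and use (14). Otherwise, estimate $\gamma_j$ by

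$$\widehat\gamma_j=\frac1m\sum_{i\in s_2}R_iy_iA'(\widehat\eta(x_i))e_j(x_i),$$

and list the $n$ indices with the largest $|\widehat\gamma_j|$. Hoeffding's inequality shows that $\delta=\max_{j\le p}|\widehat\gamma_j-\gamma_j|$ satisfies $\mathrm E\,\delta^2\le CL/n$. Since $|\gamma|\le C$, some listed index has $|\gamma_j|\le C/\sqrt n$. Every unlisted $j\le p$ therefore has $|\gamma_j|\le C/\sqrt n+2\delta$. As $|\theta|_1\le B$, the result follows from (14) with $k_1=n$. □

**Proof of Corollary 2:** By Corollary 1, it suffices to evaluate $S_n^*$. In the Gaussian experiment, put $\delta=\max_j|Z_j-\theta_j|$, so that $\mathrm E\,\delta^2\le CL/n$. If $|\theta|_1\le1$ and $|Z_j|$ is not among the $n$ largest absolute coordinates of $Z$, then the argument just used gives

$$|\theta_j|\le2\delta+1/n. \tag{25}$$

(i) Let $\bar\nu=\min(\nu,\sqrt n)$. Clearly $S_n(p)=0$. By (25), listing the $n$ largest coordinates omits at most $\min\{\nu(2\delta+1/n)^2,\ 2\delta+1/n\}$. Hence $S_n(n)\le CL\bar\nu/n$.

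For $k\le p/12$, use Lemma 3(a) with $M=\lfloor\bar\nu\rfloor$ and with $v$ equal to $n^{-1/2}$ times a uniformly chosen coordinate vector. This gives $S_n(k)\ge\bar\nu/(4n)$. For larger $k$, we have $k/n^2\ge p/(12n^2)$. These bounds prove the rate, and (9) gives the last assertion.

(ii) Put $\beta=\alpha/d$ and $p=\lceil n^{1/\beta}\rceil$, so that (B3) holds. If $\beta\ge1/2$, listing the first $n$ indices gives $S_n(n)\le1/n$.

If $\beta<1/2$, let $k_*=n^{3/(2+2\beta)}\ge n$. Then

$$k_*/n^2=k_*^{-\beta}n^{-1/2}=n^{-(1+4\beta)/(2+2\beta)},$$

which is the claimed rate. List the indices $j\le k_*$ together with the $n$ largest coordinates. By (25), the omitted sum is at most $k_*^{-\beta}(2\delta+1/n)$, and the upper bound follows.

For the lower bound, let $K=\lceil12k_*\rceil$ and $M=\lfloor\sqrt n\,K^{-\beta}\rfloor$. For large $n$, we have $K\le p$ and $M\ge1$. Apply Lemma 3(a) with $v$ equal to $n^{-1/2}$ times a coordinate vector chosen uniformly among the first $K$. This gives $S_n(k)\ge M/(2n)\ge ck_*^{-\beta}n^{-1/2}$ for $k\le k_*$. For $k>k_*$, the term $k/n^2$ suffices.

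(iii) Order the pairs $(l,j)$ by $j$ and take $p=d\lceil n^{1/\alpha}\rceil$. Then (B3) holds, and (B2) holds because $\alpha>1/2$. Listing the frequencies $j\le k/d$ of every coordinate gives $S_n(k)\le(d/k)^{2\alpha}$. The minimum of $(d/k)^{2\alpha}+k/n^2$ over $k$ has order $(d/n^2)^{2\alpha/(2\alpha+1)}$.

For the other upper bound, let $h_0=\lceil n^{2/(4\alpha+1)}\rceil$, and put

$$Y_l=\sum_{j\le h_0}(Z_{lj}^2-1/n),\qquad E_l=\sum_{j\le h_0}\theta_{lj}^2.$$

Gaussian and chi-square tail bounds give $|Y_l-E_l|\le E_l/2+CL\sqrt{h_0}/n$ for all $l$, with probability at least $1-1/n$. List the available frequencies $j\le n$ of the coordinate that maximizes $Y_l$. If this is the correct coordinate, the omitted sum is at most $n^{-2\alpha}$. If it is not, then on the event above the correct coordinate has $E_l\le CL\sqrt{h_0}/n$, and the omitted sum is at most $E_l+h_0^{-2\alpha}$. Thus $S_n(n)\le CLn^{-4\alpha/(4\alpha+1)}$.

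For the lower bound, let $h=\max(h_0,\lceil12k/d\rceil)$. If $h\le\lceil n^{1/\alpha}\rceil$, let $v$ equal $h^{-\alpha-1/2}$ on the first $h$ frequencies of a uniformly chosen coordinate, and zero elsewhere. Then $n^2\sum v_{lj}^4=n^2h^{-4\alpha-1}\le1$, and Lemma 3(b) gives $S_n(k)\ge h^{-2\alpha}/2$. For larger $h$, we have $h^{-2\alpha}\le1/n$. In both cases,

$$S_n(k)+1/n\ge c\min\{h_0^{-2\alpha},\ (d/k)^{2\alpha}\}.$$

Adding $k/n^2$ and minimizing over $k$ completes the proof. □

**Proof of Corollary 3:** A fixed list is an admissible rule, so $S_n(k)\le D(k)$.

For the other inequality, let $K=24k$ and $0<\rho_0^2<D(K)$. By solidity, for every set of at most $K$ indices there is a nonnegative member of $\Theta_p$ that vanishes on that set and has norm $\rho_0$. Choose such vectors $\theta^{[1]},\ldots,\theta^{[K]}$ in turn, with $\theta^{[i]}$ vanishing on

$$\Big\{j:\sum_{l<i}(\theta_j^{[l]})^2>\rho_0^2\Big\},$$

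a set with fewer than $i$ members. Then $\sum_{i\le K}(\theta_j^{[i]})^2\le2\rho_0^2$ for every $j$.

Let $M=\lceil\rho_0\sqrt n\,\rceil$, and let $v=\theta^{[I]}/M$ with $I$ uniform on $\{1,\ldots,K\}$. By convexity, a sum of $M$ copies of $v$ lies in $\Theta_p$. Lemma 3(a) gives

$$S_n(k)\ge\frac{\rho_0^2}{2M}\ge\frac14\min\Big(\rho_0^2,\ \frac{\rho_0}{\sqrt n}\Big).$$

Now let $\rho_0^2$ increase to $D(K)$. The last assertion follows from (10) and the resulting bound $D(24k)\le4S_n(k)+16nS_n(k)^2$. □

### A.3 Lemmas

The first lemma supplies a pilot that is accurate in $L_4$, which is what a nonlinear link requires. It applies Maurey's sampling argument (Pisier 1981) and a minimum distance construction in the style of Yatracos (1985) at every dyadic scale.

**Lemma 1.** *Let $\Gamma$ be $G$ or the identity, and let $1\le m\le n$. Let $\theta\in\mathbb R^p$ satisfy $|\theta|_1\le B$. Suppose that for every function $\psi$ with values in $\{-1,0,1\}$ there is a statistic $\widehat\psi$ such that, for each $t\ge1$,*

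$$\Big|\widehat\psi-\int\psi\,\Gamma(\eta_\theta)\Big|\le C\Big(\|\psi\|_2\sqrt{t/m}+t/m\Big) \tag{26}$$

*with probability at least $1-2e^{-t}$. Then these statistics determine an estimator with $|\widehat\theta|_1\le B$ such that $\|\eta_{\widehat\theta}-\eta_\theta\|_4^4\le CL^3/m$ with probability at least $1-n^{-6}$.*

**Proof of Lemma 1:** Let $h$ range over the numbers $1,1/2,1/4,\ldots$ that are at least $m^{-1/4}/2$. There are at most $CL$ of them. Let $\mathcal M_h$ be the set of averages of $M_h=\lceil C_1L/h^2\rceil$ functions from $\{0,\pm2Be_1,\ldots,\pm2Be_p\}$, with repetition allowed. For $g\in\mathcal M_h$, put $\psi_{g,h}=\mathrm{sign}(g)I_{\{|g|\ge h\}}$. Let $t_h=C_2L^2/h^2$.

Let $\widehat\theta$ be a vector with $|\widehat\theta|_1\le B$ that satisfies (26) in place of $\theta$, with $t=t_h$, for all the functions $\psi_{g,h}$. If there is none, take $\widehat\theta=0$. The set $\mathcal M_h$ has at most $(2p+1)^{M_h}$ members. For large $C_2$, the true $\theta$ therefore satisfies all the constraints with probability at least $1-n^{-6}$. Work on that event, and put $\Delta=\eta_{\widehat\theta}-\eta_\theta$.

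Since $|\widehat\theta-\theta|_1\le2B$, the function $\Delta$ is the mean of a random member of $\{0,\pm2Be_j\}$. Let $g$ be the average of $M_h$ independent draws. For large $C_1$, Hoeffding's inequality gives $\Pr\{|g(x)-\Delta(x)|>h/2\}\le1/m$ at every $x$. By Fubini's theorem, some $g\in\mathcal M_h$ has $P(|g-\Delta|>h/2)\le1/m$.

Let $\pi=P(|g|\ge h)=\|\psi_{g,h}\|_2^2$. Wherever $|g|\ge h$ and $|g-\Delta|\le h/2$, we have $\psi_{g,h}\Delta\ge h/2$. Because $\Gamma'\ge c$,

$$ch\pi-C/m\ \le\ \int\psi_{g,h}\{\Gamma(\eta_{\widehat\theta})-\Gamma(\eta_\theta)\}\ \le\ C\big(\sqrt{\pi t_h/m}+t_h/m\big).$$

It follows that $\pi\le Ct_h/(mh^2)$, and hence

$$P(|\Delta|\ge2h)\le\pi+1/m\le CL^2/(mh^4).$$

Since $|\Delta|\le2B^2$, we conclude that $\|\Delta\|_4^4\le16/m+C\sum_hh^4P(|\Delta|\ge2h)\le CL^3/m$. □

The next lemma compares unbiased estimation in three experiments. Its parts are versions of the Hermite expansion, the Poisson chaos expansion (Last and Penrose 2011) and the bound of Bhattacharyya (1946). For a polynomial $F$ on $\mathbb R^p$, define

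$$Q_\tau(F,\theta)=\sum_{\ell\ge1}\frac{\tau^\ell}{\ell!}\,|\nabla^\ell F(\theta)|^2,$$

where $|\nabla^\ell F|^2$ is the sum of squares of all $p^\ell$ partial derivatives of order $\ell$. Note that $Q_{\rho\tau}\le\rho\,Q_\tau$ for $0\le\rho\le1$.

**Lemma 2.**

*i) Let $Z\sim\mathcal N(\theta,\tau I_p)$. The map from $g$ to $F(\theta)=\mathrm E_\theta\,g(Z)$ is a bijection of the polynomials, and $\mathrm{Var}_\theta\,g(Z)=Q_\tau(F,\theta)$.*

*ii) Let $\xi_1,\xi_2,\ldots$ be bounded, independent and identically distributed, with mean $\theta$ and $\mathrm E\,\xi_1\xi_1'\preceq aI_p$. Let $M$ be an independent Poisson variable with mean $m$. For each polynomial $F$ there is a statistic of $\xi_1,\ldots,\xi_M$, depending only on $F$ and $m$, with mean $F(\theta)$ and variance at most $Q_{a/m}(F,\theta)$.*

*iii) Let $T$ be a bounded function of $m$ independent pairs $(x_i,R_i)$ with $x_i\sim P$ and propensity function $\phi_\theta^\circ=f_0+f_1\eta_\theta$, where $f_0$ and $f_1$ are fixed bounded functions. Then $\mathrm E_\theta T=F(\theta)$ for a polynomial $F$. Suppose that, at a given $\theta$, the function $\phi_\theta^\circ$ is bounded away from zero and one and*

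$$\int\frac{f_1^2\,\eta_t^2}{\phi_\theta^\circ(1-\phi_\theta^\circ)}\le a|t|^2\quad\text{for all }t\in\mathbb R^p.$$

*Then $Q_\tau(F,\theta)\le\mathrm{Var}_\theta\,T$ for every $\tau\le1/(am)$.*

**Proof of Lemma 2:** In case (i), let $\mathcal E(t)=\exp(t'Z-\tau|t|^2/2)$ and $\Sigma=\tau I_p$. In case (ii), let $\mathcal E(t)=\prod_{i\le M}(1+t'\xi_i/m)$ and $\Sigma=m^{-1}\mathrm E\,\xi_1\xi_1'$. In both cases, direct calculation gives

$$\mathrm E\,\mathcal E(t)=e^{t'\theta},\qquad \mathrm E\,\mathcal E(t)\mathcal E(z)=\exp\{(t+z)'\theta+t'\Sigma z\}.$$

Define $\widehat F=F(\partial/\partial t)\,\mathcal E(t)|_{t=0}$. Differentiation under the expectations is justified by the exponential moments of $Z$ and $M$. Expanding $\exp(t'\Sigma z)$ in its power series gives

$$\mathrm E\widehat F=F(\theta),\qquad \mathrm E\widehat F^2=\sum_{\ell\ge0}\frac1{\ell!}\big\langle\nabla^\ell F(\theta),\ \Sigma^{\otimes\ell}\,\nabla^\ell F(\theta)\big\rangle.$$

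This proves (ii). In case (i), $\widehat F$ is a polynomial in $Z$ with the same terms of highest degree as $F$. The map $F\mapsto\widehat F$ is therefore a bijection, and (i) follows.

For (iii), the integral of $T$ against the likelihood is a polynomial $F$ on all of $\mathbb R^p$, because each factor of the likelihood is affine in $\theta$. Let

$$\chi_i=\frac{f_1(x_i)\{R_i-\phi_\theta^\circ(x_i)\}}{\phi_\theta^\circ(x_i)\{1-\phi_\theta^\circ(x_i)\}}\,\big(e_1(x_i),\ldots,e_p(x_i)\big)'.$$

These vectors are independent and centered, with covariance at most $aI_p$, and

$$F(\theta+t)=\mathrm E_\theta\Big\{T\prod_{i\le m}(1+t'\chi_i)\Big\}.$$

For a symmetric tensor $\mathcal A$ of order $\ell\ge1$, put $U_\ell(\mathcal A)=\sum_{i_1<\cdots<i_\ell}\langle\mathcal A,\chi_{i_1}\otimes\cdots\otimes\chi_{i_\ell}\rangle$. Comparing terms of degree $\ell$ in $t$ gives

$$\mathrm E_\theta\{T\,U_\ell(\mathcal A)\}=\langle\mathcal A,\nabla^\ell F(\theta)\rangle/\ell!.$$

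Summands with different index sets are centered and uncorrelated. Hence the $U_\ell$ of different orders are uncorrelated, and $\mathrm E\,U_\ell(\mathcal A)^2\le(am)^\ell|\mathcal A|^2/\ell!$.

Let $U=\sum_{\ell\ge1}U_\ell(\tau^\ell\nabla^\ell F(\theta))$. Then $\mathrm{Cov}(T,U)=Q_\tau(F,\theta)$, and $\mathrm{Var}\,U\le Q_\tau(F,\theta)$ because $am\tau\le1$. The Cauchy–Schwarz inequality completes the proof. □

**Lemma 3.** *Let $v$ be a random vector in $[0,\infty)^p$ with $|v|=\rho>0$ and $12k\,\mathrm E\,v_j^2\le\rho^2$ for all $j$. Suppose that either*

*(a) $n\rho^2\le1$, and the sum of $M$ independent copies of $v$ always lies in $\Theta_p$; or*

*(b) $M=1$, and $v$ always lies in $\Theta_p$ and satisfies $n^2\sum_jv_j^4\le1$.*

*Then $S_n(k)\ge M\rho^2/2$.*

**Proof of Lemma 3:** Let $v^{(1)},\ldots,v^{(M)}$ be independent copies of $v$. In case (a), give $\theta$ the prior distribution of their sum. In case (b), let $\theta$ be $v^{(1)}$ with independent random signs attached to its coordinates. In both cases, $\theta_j^2\ge\sum_l(v_j^{(l)})^2$.

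For a rule of length at most $k$, put $f=\rho^{-2}\sum_{j\in\widehat J}(v_j^{(1)})^2\in[0,1]$. By exchangeability of the copies, the Bayes risk is at least $M\rho^2(1-\mathrm Ef)$.

Let $\mathrm E_0$ refer to the experiment in which $v^{(1)}$ is removed from the mean of $Z$. There $\widehat J$ is independent of $v^{(1)}$, so $\mathrm E_0f^2\le\mathrm E_0f\le1/12$. Given all the $v^{(l)}$, the likelihood ratio of the original experiment to this one has second moment $\exp(n\rho^2)$ in case (a), and $\prod_j\cosh\{n(v_j^{(1)})^2\}$ in case (b). Both are at most $e$. The Cauchy–Schwarz inequality gives $\mathrm Ef\le\sqrt{e/12}<1/2$. □
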